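# A short proof of the error estimate for mass lumping in elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A higher order, mass-lumped discretization of a control constrained Neumann problem on a convex polygon is considered. We give a short proof of the a priori error estimate of Rösch and Wachsmuth. As in their work, the adjoint state and the desired state are assumed to be sufficiently regular, and the number of cells meeting the kinks of the control is assumed to be at most proportional to the inverse of their mesh size. The whole quadrature error is controlled by one duality identity. This removes the logarithmic factor from the estimate, together with the logarithmic coupling of the two mesh sizes.

**Key words.** optimal control, control constraint, mass lumping, higher order finite elements, duality, a priori error estimates.

**AMS Subject Classifications.** 49K20, 49M25, 65N30

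## 1 Introduction

Control constraints produce kinks in the optimal control, and these limit the accuracy of finite element methods. Piecewise constant controls converge with order $h$, see Falk [1973], and the postprocessing of Meyer and Rösch [2004] raises the order to $h^2$. The variational discretization of Hinze [2005] has no such barrier, but it requires the integration of projected finite element functions. Mass lumping replaces these integrals by nodal quadrature. It was analyzed for linear elements by Pieper [2015]. For higher order elements, Rösch and Wachsmuth [2016] obtained rates up to $h^4$, apart from a logarithm, for regular solutions and meshes refined at the kinks.

We reprove their main result, Theorem 5.1 of the cited preprint. It concerns the problem

$$
\begin{aligned}
\text{Minimize}\quad & \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{s.t.}\quad & -\Delta y+y=u \ \text{ in }\Omega,\qquad \partial_n y=0\ \text{ on }\partial\Omega,\\
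\text{and}\quad & u_a\le u\le u_b\ \text{ in }\Omega,
\end{aligned}\tag{P}
$$

where $\Omega\subset\mathbb R^2$ is a convex polygon, $\alpha>0$, $u_a\le u_b$ are real numbers, and $y_d\in C(\bar\Omega)$.

The original proof passes through Strang's lemma, an energy estimate, two global quadrature estimates and a discrete Sobolev inequality. We need none of these. We test the quadrature error once, with a discrete dual solution, and split this function into a bounded piecewise linear part and a small remainder (Lemma 4.2). Under the assumptions (A1)–(A4) of Section 4, this gives their estimate without its logarithm. We also supply a bound for the $L^2$ interpolation error of the state (Lemma 4.3), for which the preprint only appeals to regularity.

Several ingredients are known. Section 3 is the argument of Hinze [2005] with a quadrature rule in place of the integral; a variant is Theorem 3.2 of Rösch and Wachsmuth [2016]. They also use the two classes of cells and the linear interpolant of a dual solution. Boundedness of a dual solution near the kinks is exploited by Meyer and Rösch [2004]. Subtracting polynomials of degree $k-2$ in a quadrature error is a standard device, see Geevers et al. [2018, Lemma 4.4]. Lemma 4.3 adapts the classical proof of the mean value property of harmonic functions.

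## 2 The lumped problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and $a(\cdot,\cdot)$ for the inner product of $H^1(\Omega)$. For $g\in L^2(\Omega)$, define $Sg$ by $a(Sg,v)=(g,v)$ for all $v\in H^1(\Omega)$. Since $\Omega$ is convex,

$$\|Sg\|_{H^2(\Omega)}\le c\,\|g\|,\tag{1}$$

see Grisvard [1985, Theorem 3.2.1.3]. The solution of (P) is characterized by

$$\bar y=S\bar u,\qquad \bar p=S(y_d-\bar y),\qquad \bar u=\operatorname{Proj}_{[u_a,u_b]}(\bar p/\alpha).\tag{2}$$

In particular, all three functions are continuous on $\bar\Omega$.

Let $V_h\subset H^1(\Omega)$ be a Lagrange finite element space with nodes $x_i$, nodal basis $\phi_i$ and nodal interpolation $I_h$. Let $S_hg\in V_h$ be the Galerkin approximation of $Sg$. We require $\omega_i:=\int_\Omega\phi_i\,\mathrm dx\ge0$ and set, for continuous $v$ and $w$,

$$(v,w)_h:=\sum_i\omega_i\,v(x_i)\,w(x_i)=\int_\Omega I_h(vw)\,\mathrm dx,\qquad \|v\|_h^2:=(v,v)_h .$$

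The discrete problem for $y_h,u_h\in V_h$ is

$$
\begin{aligned}
\text{Minimize}\quad & \tfrac12\|y_h-I_hy_d\|^2+\tfrac\alpha2\|u_h\|_h^2\\
\text{s.t.}\quad & a(y_h,v_h)=(u_h,v_h)_h\quad\forall v_h\in V_h,\\
\text{and}\quad & u_a\le u_h(x_i)\le u_b\quad\forall i .
\end{aligned}\tag{P$_h$}
$$

Its solution satisfies

$$\bar p_h=S_h(I_hy_d-\bar y_h),\qquad \bar u_h(x_i)=\operatorname{Proj}_{[u_a,u_b]}\big(\bar p_h(x_i)/\alpha\big).\tag{3}$$

Values of the control at nodes with $\omega_i=0$ affect neither the objective nor the state, and we define them by (3).

Finally, we introduce the discrete state and the discrete adjoint state generated by the exact control:

$$a(\tilde y_h,v_h)=(\bar u,v_h)_h\quad\forall v_h\in V_h,\qquad \tilde p_h:=S_h(I_hy_d-\tilde y_h).\tag{4}$$

In terms of the stiffness matrix $K$, the mass matrix $M$ and the lumped matrix $M_L=\operatorname{diag}(\omega_i)$, we have $\tilde y_h=K^{-1}M_LI_h\bar u$, $\|v_h\|=\|v_h\|_M$ and $\|v\|_h=\|I_hv\|_{M_L}$.

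## 3 Stability estimate for the control problem

In this section, only the sign of the weights matters.

**Lemma 3.1.** *We have*

$$\alpha\,\|\bar u-\bar u_h\|_h^2+2\,\|\tilde y_h-\bar y_h\|^2\le\alpha^{-1}\|\bar p-\tilde p_h\|_h^2 .$$

*Proof.* The projection onto an interval is monotone and nonexpansive. Hence (2) and (3) give $\alpha(\bar u-\bar u_h)^2\le(\bar p-\bar p_h)(\bar u-\bar u_h)$ at every node. Summation with the weights $\omega_i\geq 0$ yields

$$\alpha\,\|\bar u-\bar u_h\|_h^2\le(\bar p-\tilde p_h,\bar u-\bar u_h)_h+(\tilde p_h-\bar p_h,\bar u-\bar u_h)_h .$$

By the two discrete state equations and $\tilde p_h-\bar p_h=S_h(\bar y_h-\tilde y_h)$, the last term equals

$$a(\tilde p_h-\bar p_h,\tilde y_h-\bar y_h)=-\|\tilde y_h-\bar y_h\|^2 .$$

Young's inequality for the other term finishes the proof. □

## 4 Error estimates for the adjoint and the state

From now on we work in the following setting. Here $h_T$ is the diameter of a cell $T$, and $P_m$ is the space of polynomials of degree at most $m$.

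- **(A1)** $\mathcal T$ is a conforming, shape regular triangulation of $\Omega$. The space $V_h$ is generated by affine maps from one continuous Lagrange element, whose nodes include the vertices. Its shape functions contain $P_k$ and are contained in $P_{k'}$, where $2\le k\le k'$.
- **(A2)** The weights $\omega_i$ are nonnegative. On each cell, the quadrature error $E_T(v):=\int_T(v-I_hv)\,\mathrm dx$ vanishes for $v\in P_{k+k'-2}$.
- **(A3)** $\bar p$ and $y_d$ belong to $H^{k+1}(\Omega)$.
- **(A4)** The cells are divided into good and bad ones. On a good cell, $h_T\le h_{\rm good}$ and $\bar u$ coincides with one of $u_a$, $u_b$, $\bar p/\alpha$. On a bad cell, $h_T\le h_{\rm bad}\le h_{\rm good}$. There are at most $c\,h_{\rm bad}^{-1}$ bad cells.

These are the hypotheses used by Rösch and Wachsmuth [2016], with the smoothness of $y_d$ made explicit and with exactness stated cellwise, as in their Section 4.3. Their further conditions $k'\le k+1$ and $|\ln h_{\rm good}|\sim|\ln h_{\rm bad}|$ are not needed.

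We abbreviate $h:=h_{\rm good}$ and may assume $h\le\operatorname{diam}\Omega$. Constants $c$ depend only on the data of (P), the reference element, the shape regularity, the norms in (A3) and the constant in (A4).

We use three textbook facts, see Brenner and Scott [2008, Chapters 4 and 5]. First, for $2\le m\le k+1$, $j\in\{0,1\}$ and $s\in\{1,2\}$,

$$|v-I_hv|_{W^{j,s}(T)}\le c\,h_T^{m-j}\,|v|_{W^{m,s}(T)} .\tag{5}$$

With $m=2$, this also holds for piecewise linear interpolation. Second, the lemmas of Céa and Aubin–Nitsche give

$$\|(S-S_h)g\|+h\,\|(S-S_h)g\|_{H^1(\Omega)}\le c\,h\inf_{v_h\in V_h}\|Sg-v_h\|_{H^1(\Omega)} .\tag{6}$$

Third, by scaling, for $v\in C(T)$, $v_h\in V_h$ and $s\in\{1,2\}$,

$$\|I_hv\|_{L^\infty(T)}\le c\,\|v\|_{L^\infty(T)},\qquad |T|^{1/s}\,\|v_h\|_{L^\infty(T)}\le c\,\|v_h\|_{L^s(T)} .\tag{7}$$

### 4.1 The adjoint equation

**Lemma 4.1.** *We have $\|\bar p-\tilde p_h\|_h\le c\,(h^{k+1}+\|\bar y-\tilde y_h\|)$.*

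*Proof.* By (7), $\|v_h\|_h^2=\int_\Omega I_h(v_h^2)\,\mathrm dx\le c\,\|v_h\|^2$ on $V_h$. Thus $\|\bar p-\tilde p_h\|_h\le c\,\|I_h\bar p-\tilde p_h\|$. Now

$$I_h\bar p-\tilde p_h=(I_h\bar p-\bar p)+(S-S_h)(y_d-\bar y)+S_h(y_d-I_hy_d)-S_h(\bar y-\tilde y_h).$$

Since $\|S_hg\|\le\|g\|$, the first three terms are bounded by $c\,h^{k+1}$ due to (A3), (5) and (6), and the last one by $\|\bar y-\tilde y_h\|$. □

### 4.2 The state equation

Let us set

$$\eta:=h^{k+1}+h_{\rm bad}^2+h\,\|\bar y-I_h\bar y\|_{H^1(\Omega)} .$$

The next lemma is the core of the proof.

**Lemma 4.2.** *We have $\|\bar y-\tilde y_h\|\le c\,\eta$.*

*Proof.* By (6), $\|\bar y-S_h\bar u\|\le c\,\eta$, so it remains to bound $S_h\bar u-\tilde y_h$. Take $g$ with $\|g\|=1$ and put $w_h:=S_hg$. Then

$$(g,S_h\bar u-\tilde y_h)=a(w_h,S_h\bar u-\tilde y_h)=(\bar u,w_h)-(\bar u,w_h)_h=\sum_{T\in\mathcal T}E_T(\bar u\,w_h).\tag{8}$$

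Write $w_h=\ell_h+r_h$, where $\ell_h$ is the piecewise linear interpolant of $Sg$. By (1), (5), (6) and the embeddings $H^2(\Omega)\hookrightarrow C(\bar\Omega)$ and $H^1(\Omega)\hookrightarrow L^k(\Omega)$,

$$\|\ell_h\|_{L^\infty(\Omega)}+\|\ell_h\|_{H^1(\Omega)}\le c,\qquad \|r_h\|\le c\,h^2,\qquad \|r_h\|_{L^k(\Omega)}\le c\,h .\tag{9}$$

Moreover, (A2) and (7) imply, for all $v_h\in V_h$ and $\pi\in P_{k-2}$,

$$|E_T(\bar u\,v_h)|=|E_T((\bar u-\pi)\,v_h)|\le c\,\|\bar u-\pi\|_{L^\infty(T)}\,\|v_h\|_{L^1(T)} .\tag{10}$$

*Good cells.* We apply (5) with $s=1$ to $\bar u\,\ell_h$. Since $\ell_h$ is affine on $T$, the product rule gives

$$|E_T(\bar u\,\ell_h)|\le c\,h^{k+1}\,|\bar u\,\ell_h|_{W^{k+1,1}(T)}\le c\,h^{k+1}\,\|\bar u\|_{H^{k+1}(T)}\,\|\ell_h\|_{H^1(T)} .$$

Since $\bar p\in H^{k+1}(\Omega)\hookrightarrow C^{k-1}(\bar\Omega)$, we can use (10) with a Taylor polynomial of $\bar u|_T$ to get

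$$|E_T(\bar u\,r_h)|\le c\,h^{k-1}\,\|r_h\|_{L^1(T)} .$$

By (A3), (A4), (9) and the Cauchy–Schwarz inequality, the good cells contribute at most $c\,h^{k+1}$ to (8).

*Bad cells.* Their union $B$ has area $|B|\le c\,h_{\rm bad}$. The control is Lipschitz continuous by (2), because $\bar p\in C^1(\bar\Omega)$. We use (10) with a constant $\pi$, followed by Hölder's inequality and (9). The contribution of the bad cells is then at most

$$c\,h_{\rm bad}\,\|w_h\|_{L^1(B)}\le c\,h_{\rm bad}\,\big(|B|+|B|^{1-1/k}\,h\big)\le c\,\big(h_{\rm bad}^2+h_{\rm bad}^{2-1/k}\,h\big)\le c\,\big(h_{\rm bad}^2+h^{2k}\big).$$

The last step is Young's inequality with exponents $2k/(2k-1)$ and $2k$. Since $2k\ge k+1$, the supremum over $g$ gives the claim. □

### 4.3 The interpolation error of the state

The three lemmas above already control $\|\bar u-\bar u_h\|_h$ and $\|\bar y-\bar y_h\|$. The following one serves only to replace $\bar y$ by $I_h\bar y$. It is immediate from (5) if $\bar y\in H^{k+1}(\Omega)$, but this is not among the hypotheses. Since point values are not controlled by the $H^1$ norm, we use the state equation instead.

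**Lemma 4.3.** *We have $\|\bar y-I_h\bar y\|\le c\,\eta$.*

*Proof.* Put $e:=\bar y-I_h\bar y$. The state equation reads $\Delta\bar y=q_h+f$ with

$$q_h:=I_h(\bar y-\bar u),\qquad f:=e-(\bar u-I_h\bar u).$$

Fix a vertex $z$. Let $\Omega_z$ be the union of the cells containing $z$, and let $\rho$ be the smallest of their heights through $z$. By shape regularity, $\rho$ is comparable to the diameter of each of these cells. For $0<t<\rho$, the set $D_t:=\{x\in\Omega:|x-z|<t\}\subset\Omega_z$ is a disc or a circular sector whose straight sides lie on $\partial\Omega$. Its angle $\theta$ is at least the smallest angle of $\Omega$.

Denote by $v^\circ(t)$ the mean of a function $v$ over the circular arc of $D_t$. If $v_h\in V_h$, then $v_h^\circ\in P_{k'}$, since $v_h$ is a polynomial along each radius. The divergence theorem and $\partial_n\bar y=0$ give

$$(\bar y^\circ)'(t)=\frac1{\theta t}\int_{D_t}\Delta\bar y\,\mathrm dx=\frac1t\int_0^tq_h^\circ(\tau)\,\tau\,\mathrm d\tau+\frac1{\theta t}\int_{D_t}f\,\mathrm dx .$$

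The first term on the right is a polynomial in $t$. The second is bounded by $c\,\|f\|_{L^2(\Omega_z)}$, because $|D_t|=\theta t^2/2$. We integrate from $0$, subtract $(I_h\bar y)^\circ$ and use $e(z)=0$. This yields $Q\in P_{k'+2}$ with

$$Q(0)=0,\qquad |e^\circ(t)-Q(t)|\le c\,\rho\,\|f\|_{L^2(\Omega_z)}\quad\text{for }0<t<\rho .$$

Let $\gamma$ be the mean of $e$ over $\Omega_z$. Equivalence of norms on $P_{k'+2}$ and Jensen's inequality on each arc show

$$\rho^2\gamma^2=\rho^2\,|Q(0)-\gamma|^2\le c\int_0^\rho|Q(t)-\gamma|^2\,t\,\mathrm dt\le c\,\|e-\gamma\|_{L^2(\Omega_z)}^2+c\,\rho^4\,\|f\|_{L^2(\Omega_z)}^2 .$$

Poincaré's inequality $\|e-\gamma\|_{L^2(\Omega_z)}\le c\,\rho\,\|\nabla e\|_{L^2(\Omega_z)}$ holds with a constant depending only on the shape regularity, see Veeser and Verfürth [2012]. Therefore

$$\|e\|_{L^2(\Omega_z)}^2=\|e-\gamma\|_{L^2(\Omega_z)}^2+|\Omega_z|\,\gamma^2\le c\,\rho^2\,\|\nabla e\|_{L^2(\Omega_z)}^2+c\,\rho^4\,\|f\|_{L^2(\Omega_z)}^2 .$$

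Each cell lies in three patches. Summing over $z$ and inserting $f$, we arrive at

$$\|e\|^2\le c\,h^2\,\|e\|_{H^1(\Omega)}^2+c\sum_{T\in\mathcal T}h_T^4\,\|\bar u-I_h\bar u\|_{L^2(T)}^2 .$$

In the last sum, the good cells contribute at most $c\,h^{2k+6}$ by (5). The bad cells contribute at most $c\,h_{\rm bad}^4$ by (7), as $\bar u$ is bounded. □

## 5 Error estimate for the optimal control problem

**Theorem 5.1.** *Let (A1)–(A4) be satisfied. Then*

$$
\begin{aligned}
&\frac\alpha2\,\|I_h\bar u-\bar u_h\|_{M_L}^2+\frac12\,\|I_h\bar y-\bar y_h\|_M^2+\frac12\,\|K^{-1}M_LI_h\bar u-\bar y_h\|_M^2\\
&\qquad\le c\,\Big(h_{\rm good}^{k+1}+h_{\rm bad}^2+h_{\rm good}\,\|\bar y-I_h\bar y\|_{H^1(\Omega)}\Big)^2 .
\end{aligned}\tag{11}
$$

*Proof.* Lemmas 3.1, 4.1 and 4.2 give $\|\bar u-\bar u_h\|_h+\|\tilde y_h-\bar y_h\|\le c\,\eta$. This bounds the first and the third term. For the second term, Lemmas 4.3 and 4.2 give

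$$\|I_h\bar y-\bar y_h\|\le\|I_h\bar y-\bar y\|+\|\bar y-\tilde y_h\|+\|\tilde y_h-\bar y_h\|\le c\,\eta .\qquad\square$$

**Remark 5.2.** Estimate (18) of Rösch and Wachsmuth [2016] has the additional factor $(1+|\ln h_{\rm good}|)^{1/2}$ in front of $h_{\rm bad}^2$. It is printed without the square on the right-hand side, while their Sections 6 and 7 use the stronger, squared form. Both forms follow from (11), because $\eta$ is bounded by (1) and (5), so that $\eta^2\le c\,\eta$.

**Corollary 5.3.** *In addition to (A1)–(A4), assume $\|\bar y-I_h\bar y\|_{H^1(\Omega)}\le c\,h_{\rm good}^k$ and $h_{\rm bad}\le c\,h_{\rm good}^{(k+1)/2}$. Then*

$$\|I_h\bar u-\bar u_h\|_{M_L}+\|I_h\bar y-\bar y_h\|_M\le c\,h_{\rm good}^{k+1}.$$

This is immediate from (11). Under these assumptions, quadratic elements ($k=k'=2$) converge with order $h_{\rm good}^3$ for $h_{\rm bad}=h_{\rm good}^{3/2}$. The enriched cubic elements of Cohen et al. [2001] ($k=3$, $k'=4$) converge with order $h_{\rm good}^4$ for $h_{\rm bad}=h_{\rm good}^2$. No logarithm appears in either case.
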